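\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\N}{\mathbb N_0}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\pa}{\operatorname{Pa}}
\newcommand{\an}{\operatorname{An}}
\newcommand{\Pred}{\operatorname{Pred}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\ACS}{\mathrm{ACS}}
\newcommand{\FLOOR}{\textup{\textsc{Floor}}}

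\title{Curvature Bounds Enable Causal Discovery\\from Confounded and Selected Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observed counts are often confounded, filtered, and poorly described by any one-parameter family. Each of these can invalidate the conditional curvature score of \citet{song2026}, which identifies semiparametric generalized linear model (GLM) directed acyclic graphs (DAGs). We replace the equality behind that score by an inequality that survives all three. Our model for unbounded counts asks only that each node's own log-density curvature be bounded below. It allows arbitrary hidden variables and any selection rule whose retention probability is bounded away from zero. We determine exactly which ancestral relations an observational distribution identifies in this nonparametric model. Under a positivity condition on the confounding, nonconvexity of the causal effect in the upper tail is necessary and sufficient for bivariate identifiability. It also identifies the entire multivariate DAG and, for Poisson nodes with multiplicative confounding, the causal rate ratios. No instruments, proxies, or interventions are used. For Poisson and negative binomial DAGs with nonconvex log-means and Gaussian random effects, where positivity fails, all ancestral relations remain identifiable for every nonsingular latent covariance. A two-sided version covers every nonlinear semiparametric GLM DAG on unbounded counts. Finally, we give a polynomial-time algorithm that recovers $d$-node DAGs of bounded in-degree from $O(\log d)$ observations, and we show that its polynomial dependence on the strength of the bias cannot be avoided.
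\end{abstract}

\section{Introduction}

Count data rarely come from a closed, randomly sampled system. Sequencing counts share unmeasured library sizes and cell states, and cells are discarded on the basis of the counts themselves. Species abundances share unmeasured habitat conditions, and sites are often surveyed because of what lives there. In both settings, a cause may change the dispersion of its effect and the frequency of zeros as well as the mean.

Most identifiable count-DAG models exclude hidden confounding and selection and prescribe the conditional families \citep{park2015,park2018,choi2023}. \citet{song2026} showed that the families need not be named. In a semiparametric GLM DAG, the log-density curvature of a sink depends only on the sink's own value, and nonlinearity prevents other nodes from having this property. This is an exact equality, so a weak confounder or a slight sampling preference can destroy it. Does the asymmetry between cause and effect disappear with it?

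We show that it does not. Log-convexity is preserved by mixing, so hidden variables cannot push a node's curvature below the lowest curvature of its own mechanism. Selection with a positive retention bound changes curvature by a bounded amount. In contrast, conditioning on a large value of an effect can make the curvature of its cause arbitrarily negative. Curvature that is unbounded below therefore certifies causation.

Our contributions are the following.
\begin{itemize}
\item \textbf{Complete identification of ancestry under hidden variables and selection.}
Assuming only a curvature floor for each mechanism, we characterize all causal orders compatible with the observed distribution. A greedy procedure returns exactly the ancestral relations shared by all compatible models (Theorem~\ref{thm:complete}).

\item \textbf{A nonparametric identifiable class of count DAGs.}
Under positivity and nonconvexity, the whole DAG is identifiable, even if every pair of variables is confounded and selection depends on all of them (Corollary~\ref{cor:dag}). Zero inflation and parent-dependent dispersion are allowed. Theorem~\ref{thm:gaussian} treats unbounded Gaussian confounders, and Theorem~\ref{thm:twosided} treats convex effects.

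\item \textbf{Finite-sample recovery.}
The \FLOOR{} algorithm recovers the DAG from a number of observations logarithmic in $d$, with no bound on the out-degree or on the number of confounders (Theorem~\ref{thm:sample}). A lower bound matches its dependence on the bias up to a constant in the exponent.
\end{itemize}

\section{Background}

\subsection{Related Work}

\paragraph{Curvature criteria and count DAGs.}
SCORE finds sinks of nonlinear Gaussian additive noise models through constant curvature \citep{rolland2022}. The closest work to ours is \citet{song2026}. From it we take finite-difference curvature, the notion of own-factor curvature, and the observation that a parent's curvature contains its child's value times a second difference of the canonical parameter. Other recent work studies thinning models \citep{gao2026} and estimation of GLM DAGs \citep{deng2026}. \citet{zhangli2026} allow unmeasured confounders in a latent linear model for counts, using interventional data.

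\paragraph{Hidden variables and selection.}
Conditional independence methods accommodate both, but return an equivalence class and orient nothing when no independence holds \citep{zhang2008}. Finer results exist for linear non-Gaussian and additive noise models with hidden variables \citep{hoyer2008,montagna2025}, and for functional models under outcome-dependent selection \citep{zhang2016}. We know of no earlier result that identifies a count DAG from one observational distribution under both confounding and selection.

\paragraph{Mixtures and tails.}
The Cauchy--Schwarz inequality for consecutive probabilities of a Poisson mixture is classical and underlies the population-size bound of \citet{chao1987}. The related fact that mixing creates overdispersion drives the ordering method of \citet{park2015}. Identification from extreme observations has a long history in selection models \citep{chamberlain1986,dhaultfoeuille2013}, and \citet{gnecco2021} use extremes to order heavy-tailed linear models with hidden confounders. Our identification also uses tails, but assumes neither linearity nor heavy tails.

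\subsection{Notation}

Let $G$ be a DAG on $V=\{1,\dots,d\}$. We write $\pa_G(i)$ for the parents of $i$ and $\an_G(i)$ for the set consisting of $i$ and its ancestors. A node is not its own descendant. A set is \emph{ancestral} if it contains the parents of all its members. An edge $j\to i$ is \emph{reduced} if it is the only directed path from $j$ to $i$. Given an ordering of $V$, let $\Pred(i)$ be the nodes before $i$ and let $R_i=\Pred(i)\cup\{i\}$. The ordering is a \emph{causal order} of $G$ if $\pa_G(i)\subseteq\Pred(i)$ for all $i$.

Every observed variable takes values in $\N=\{0,1,\dots\}$. The observed mass function $q$ is strictly positive on $\N^d$, and $q_R$ is its marginal on $R\subseteq V$. When one coordinate is singled out, we write $q_R(x,y)$, with $y$ the value of that coordinate. Put $\D_jf(x)=f(x+e_j)-f(x)$, and let $\Delta$ denote the same difference in a mechanism's own value $y$. The curvatures of $q_R$ are
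\[
H_{j,R}=\D_j^2\log q_R,\qquad H_{ij,R}=\D_i\D_j\log q_R .
\]

\section{Curvature Scores}

The conditional curvature score of \citet{song2026} measures the variance of $H_{j,R}$ at a fixed value of $X_j$. For ordering, we use its infimum.

\begin{definition}[Lower curvature score]
For $j\in R$ and $y\in\N$,
\[
\LCS_{j,R}(y)=\inf\{H_{j,R}(x):x\in\N^R,\ x_j=y\}.
\]
Node $j$ is \emph{terminal in $R$} if $\LCS_{j,R}(y)>-\infty$ for every $y$.
\end{definition}

Confounding and selection can make every off-diagonal curvature nonzero. For parent recovery, we ask instead whether this curvature accumulates without bound.

\begin{definition}[Accumulated curvature score]
Given an ordering, $j\in\Pred(i)$, and $x\in\N^{\Pred(i)}$,
\[
\ACS_{j\to i}(x)=\sup_{y\in\N}\Bigl|\sum_{v<y}H_{ij,R_i}(x,v)\Bigr|
=\sup_{y\in\N}\bigl|\D_j\log q_{R_i}(x,y)-\D_j\log q_{R_i}(x,0)\bigr|.
\]
\end{definition}

\section{Count DAGs with Hidden Variables and Selection}
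\label{sec:model}

\begin{definition}[Floored count model]
\label{def:model}
A \emph{floored count model} on $G$ has three components.
\begin{itemize}
\item[(i)] A hidden variable $U$ has an arbitrary law $\mu$ on an arbitrary measurable space.
\item[(ii)] Given $U=u$, the vector $X$ has mass function $\prod_jp_j(x_j\mid x_{\pa_G(j)},u)$. The mechanisms $p_j$ are strictly positive and have finite \emph{curvature floors}:
\[
\kappa_j(y):=\inf_{z,u}\ \log\frac{p_j(y\mid z,u)\,p_j(y+2\mid z,u)}{p_j(y+1\mid z,u)^2}>-\infty
\qquad\text{for every }y\in\N.
\]
\item[(iii)] A unit is retained with probability $s(X,U)\in[\alpha,1]$, for some $\alpha>0$.
\end{itemize}
The model \emph{generates} the law $q$ of $X$ among retained units.
\end{definition}

None of $\mu$, $p_j$, $\kappa_j$, $s$, or $\alpha$ is assumed known. The floor says that a node's causes cannot make one count arbitrarily more likely than the geometric mean of its two neighbors. Hidden mediators are included: write each as a function of its parents and its own noise, absorb the noise into $U$, and let an edge of $G$ stand for a directed path through hidden nodes.

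We describe edges through the interventional distribution of a node in the unselected population,
\[
\bar p_i(y\mid z)=\int p_i(y\mid z,u)\,d\mu(u)=\Pr\{X_i=y\mid \operatorname{do}(X_{\pa_G(i)}=z)\}.
\]

\begin{definition}[Edge types]
\label{def:edges}
With $\D_j$ acting on $z$, an edge $j\to i$ is
\begin{align*}
\text{\emph{persistent}}&\quad\text{if }\ \textstyle\sup_y|\D_j\log\bar p_i(y\mid z)|=\infty\ \text{ for some }z,\\
\text{\emph{nonlinear}}&\quad\text{if }\ \textstyle\sup_y|\D_j^2\log\bar p_i(y\mid z)|=\infty\ \text{ for some }z,\\
\text{\emph{nonconvex}}&\quad\text{if }\ \textstyle\inf_y\D_j^2\log\bar p_i(y\mid z)=-\infty\ \text{ for some }z.
\end{align*}
\end{definition}

Nonconvex edges are nonlinear, and nonlinear edges are persistent. The names refer to the \emph{tail parameter}: a function $\eta_i$ such that, for some positive function $b_i$ and each $z$,
\begin{equation}
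\label{eq:tail}
\log\bar p_i(y\mid z)=\log b_i(y)+y\,\eta_i(z)+o(y)\qquad(y\to\infty).
\end{equation}
When \eqref{eq:tail} holds, the three properties follow from $\D_j\eta_i(z)\ne0$, $\D_j^2\eta_i(z)\ne0$, and $\D_j^2\eta_i(z)<0$, respectively, at a single $z$. For a semiparametric GLM without hidden variables, $\eta_i$ is the canonical parameter and these conditions are also necessary.

\begin{table}[ht]
\centering
\caption{Examples. The parameters $\theta,\lambda,r,\omega$ may all be arbitrary functions of $(z,u)$. The last column holds if, for each fixed $z$, they stay in a compact subset of their parameter space as $u$ varies. Appendix~\ref{app:examples} verifies the entries.}
\label{tab:examples}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Mechanism & Lower bound on $\kappa(y)$ & Tail parameter $\eta(z)$\\
\midrule
Semiparametric GLM, $b(y)e^{y\theta-A(\theta)}$ & $\Delta^2\log b(y)$ & $\esssup_u\theta$\\
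Poisson, mean $\lambda$ & $-\log2$ & $\esssup_u\log\lambda$\\
Negative binomial (NB), size $r$, mean $\lambda$ & $-\log2$ & $\esssup_u\log\{\lambda/(r+\lambda)\}$\\
Any of these, with zero inflation $\omega\in[0,1)$ & unchanged & unchanged\\
\bottomrule
\end{tabular}
\end{table}

Nonconvexity often requires no knowledge of the shape of an effect.

\begin{proposition}[Automatic nonconvexity]
\label{prop:automatic}
An edge $j\to i$ is nonconvex if either of the following holds for some $z$.
\begin{itemize}
\item[(i)] A tail parameter exists, $\D_j\eta_i(z)>0$, and $\liminf_{t\to\infty}\eta_i(z+te_j)/t\le0$.
\item[(ii)] The likelihood ratio $\bar p_i(\cdot\mid z+e_j)/\bar p_i(\cdot\mid z)$ has an infinite moment of some positive order under $\bar p_i(\cdot\mid z)$.
\end{itemize}
\end{proposition}

NB tail parameters are negative, so every edge that raises one somewhere is nonconvex. The same holds for a Poisson node whose rate grows subexponentially in the parent. In particular, all Poisson and NB benchmark mechanisms of \citet{song2026} have nonconvex edges.

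\paragraph{Regularity condition.}
Some results use the following form of overlap.

\begin{condition}[Positivity]
\label{cond:positivity}
For every $j$, $y$, and $z$, $\inf_up_j(y\mid z,u)>0$.
\end{condition}

No uniformity in $y$ or $z$ is required. Positivity holds under the compactness condition in Table~\ref{tab:examples}, for instance when the parameters depend continuously on a compactly supported $U$. The confounder may have any dimension and may interact with the parents.

\section{Curvature Characterization and DAG Identifiability}
\label{sec:ident}

The following inequality is the starting point. It places no condition on the hidden variables.

\begin{theorem}[Curvature bound]
\label{thm:bound}
In a floored count model, if $j\in R$ and $R$ contains no descendant of $j$, then
\[
\LCS_{j,R}(y)\ge\kappa_j(y)-2\log(1/\alpha)\qquad\text{for every }y.
\]
In particular, $j$ is terminal in $R$.
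\end{theorem}

\subsection{Bivariate Characterization and Identifiability}

\begin{theorem}[Bivariate identifiability]
\label{thm:bivariate}
Let $q$ be generated by a floored count model on $1\to2$ that satisfies positivity. Then every floored count model generating $q$ contains the edge $1\to2$ if and only if this edge is nonconvex.
\end{theorem}

For example, let $X_2$ be Poisson with mean $\xi(U)(1+X_1)$, where $\log\xi$ is bounded and $U$ also affects $X_1$. Under positivity, at each fixed $x$,
\[
H_{1,\{1,2\}}(x,y)=y\log\frac{(x+1)(x+3)}{(x+2)^2}+o(y)\longrightarrow-\infty .
\]
By Theorem~\ref{thm:bound}, no floored model can explain this through reverse causation, confounding, or selection. For an unconfounded semiparametric GLM, the theorem says that the direction is identifiable against all floored alternatives exactly when the canonical parameter is not convex.

\subsection{Multivariate Identifiability}

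Fix a node $i$. Starting from $R=V$, repeatedly delete a node other than $i$ that is terminal in $R$. Let $\A(i)$ be the set that remains when no further deletion is possible.

\begin{theorem}[Complete characterization of orders and ancestors]
\label{thm:complete}
Let $q$ be strictly positive.
\begin{itemize}
\item[(i)] An ordering is a causal order of some floored count model generating $q$ if and only if each $i$ is terminal in $R_i$. Such a model can then be chosen without hidden variables or selection.
\item[(ii)] If some floored count model generates $q$, then, for every sequence of deletions,
\[
\A(i)=\bigcap_{G'}\an_{G'}(i),
\]
where $G'$ ranges over the DAGs of all floored count models generating $q$.
\end{itemize}
\end{theorem}

Thus hidden variables and selection never make an otherwise incompatible order compatible with $q$. The procedure never reports a false ancestor, and no sound procedure for this model can report more. We next give conditions under which it finds all ancestors.

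\begin{theorem}[DAG recovery by the LCS and ACS]
\label{thm:dag}
Let $q$ be generated by a floored count model on $G$ that satisfies positivity.
\begin{itemize}
\item[(i)] If every reduced edge is nonconvex, then $\A(i)=\an_G(i)$ for every $i$.
\item[(ii)] Given a causal order and $j\in\Pred(i)$, we have $\ACS_{j\to i}(x)=\infty$ for some $x$ if and only if $j\to i$ is a persistent edge of $G$.
\end{itemize}
\end{theorem}

\begin{corollary}[Identifiability of the DAG and tail parameters]
\label{cor:dag}
Within the class of floored count models that satisfy positivity and whose edges are all nonconvex, $q$ determines $G$. It suffices that the reduced edges be nonconvex and the others persistent. Moreover, every floored count model that satisfies positivity and generates $q$ has a DAG containing $G$. If node $i$ has a tail parameter and $F=\pa_G(i)\cup\{i\}$, then
\begin{equation}
\label{eq:effect}
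\eta_i(z)-\eta_i(z')=\lim_{y\to\infty}\frac1y\log\frac{q_F(z,y)}{q_F(z',y)}.
\end{equation}
\end{corollary}

Suppose that $X_i$ is Poisson with mean $\lambda_i(z)\xi_i(U)$ and $\log\xi_i$ is bounded. The exponential of \eqref{eq:effect} is then $\lambda_i(z)/\lambda_i(z')$, which equals $\E[X_i\mid\operatorname{do}(z)]/\E[X_i\mid\operatorname{do}(z')]$. The causal rate ratio is therefore point-identified, even when the edge itself is confounded.

\subsection{Unbounded Confounders and Convex Effects}

Gaussian random effects on the log scale are a standard model for shared variation in counts \citep{aitchison1989}. They violate positivity, but they cannot conceal ancestry.

\begin{theorem}[Gaussian and strongly log-concave confounders]
\label{thm:gaussian}
Consider a floored count model in which each $X_j$ is conditionally Poisson, or NB with a fixed size, with mean $\exp\{f_j(X_{\pa_G(j)})+U_j\}$. Let $U\in\mathbb R^d$ have density $e^{-\Phi}$, where $\Phi\in C^2$ and $mI\preceq\nabla^2\Phi\preceq MI$ for some $0<m\le M<\infty$. If every reduced edge $j\to i$ has $\D_j^2f_i(z)<0$ for some $z$, then $\A(i)=\an_G(i)$ for every $i$.
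\end{theorem}

Convex effects can be oriented when curvature is also controlled from above. Call a mechanism \emph{near-GLM} if there is a function $\theta_j$ such that
\begin{equation}
\label{eq:near}
\sup_{z,u}\bigl|\Delta\log p_j(y\mid z,u)-\theta_j(z)\bigr|<\infty\qquad\text{for every }y.
\end{equation}
This includes any semiparametric GLM whose canonical parameter is moved by $U$ by a uniformly bounded amount, however large.

\begin{theorem}[Two-sided version]
\label{thm:twosided}
Within the class of floored count models with positivity, near-GLM mechanisms, and only nonlinear edges, $q$ determines $G$.
\end{theorem}

With GLM mechanisms, constant $U$, and $s\equiv1$, this is the DAG identifiability result of \citet{song2026} on $\N^d$.

The next result shows that the main hypotheses cannot simply be removed.

\begin{proposition}[Limits of identifiability]
\label{prop:limits}
\leavevmode
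\begin{itemize}
\item[(i)] Corollary~\ref{cor:dag} fails if ``nonconvex'' is weakened to ``nonlinear.''
\item[(ii)] Corollary~\ref{cor:dag} fails if positivity is omitted.
\item[(iii)] Let $s:\N\to(0,1]$ tend to zero, however slowly. There is a Poisson DAG $1\to3\leftarrow2$ for which retention with probability $s(X_3)$ gives $1\in\A(2)$.
\end{itemize}
\end{proposition}

Unbounded support is also essential. On a finite state space, selection with unknown $\alpha$ can turn any strictly positive distribution into any other.

\section{\FLOOR{} Algorithm}
\label{sec:algorithm}

Given a bound on the bias, large curvature can take the place of infinite curvature. Theorem~\ref{thm:bound} holds for every marginal, so it is enough to inspect small contingency tables.

\subsection{Curvature Estimation}

Fix integers $k\ge1$ and $L\ge\ell\ge2$, a bias bound $\tau>0$, and an error level $\delta\in(0,1)$. From $n$ independent observations of $q$, let $N_R(x)$ count those with $X_R=x$, and put
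\[
n_0=16\bigl[(2k+1)\log\{d(L+1)\}+\log(2/\delta)\bigr].
\]
For $j\in S$, $|S|\le2k$, and $i\notin S$, we \emph{flag} $(j,S,i)$ if there are $x$ with $x,x+2e_j\in\{0,\dots,\ell\}^S$ and $y\le L$ such that the counts $N_t=N_{S\cup\{i\}}(x+te_j,y)$ satisfy
\[
\min(N_0,N_1,N_2)\ge n_0,\qquad \log\frac{N_0N_2}{N_1^2}<-4\tau-3 .
\]

\subsection{DAG Recovery}

Algorithm~\ref{alg:floor} removes unflagged nodes and then selects parents. The quantifiers in its parent test follow the neighborhood tests of \citet{bresler2013}.

\begin{algorithm}[ht]
\caption{\FLOOR.}
\label{alg:floor}
\begin{algorithmic}
\State Compute all flags and set $R\gets V$
\While{$R\ne\emptyset$}
\State Choose $j\in R$ with no flagged $(j,S,i)$ such that $S\cup\{i\}\subseteq R$; fail if there is none
\State Give $j$ position $|R|$ and delete it from $R$
\EndWhile
\For{each $i$ and each $j\in\Pred(i)$}
\State Select $j\to i$ if every $W\subseteq\Pred(i)$ with $|W|\le k$ lies in some $S\subseteq\Pred(i)$ with $(j,S,i)$ flagged
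\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}
\label{ass:sample}
The floored count model satisfies the following for some $\beta>0$.
\begin{itemize}
\item[(a)] $\kappa_j(y)\ge-\tau$ for all $j$ and $y$, and $\alpha\ge e^{-\tau}$.
\item[(b)] Every node has at most $k$ parents.
\item[(c)] Before selection, $\Pr(X_S=x\mid U=u)\ge e^{-\tau}$ for all $u$, $|S|\le2k$, and $x\in\{0,\dots,\ell\}^S$.
\item[(d)] For every edge $j\to i$, there are $z$ with $z,z+2e_j\in\{0,\dots,\ell\}^{\pa_G(i)}$ and $y\le L$ such that $\D_j^2\log\bar p_i(y\mid z)\le-8\tau-6$ and $\bar p_i(y\mid z+te_j)\ge\beta$ for $t=0,1,2$.
\end{itemize}
\end{assumption}

Parts (c) and (d) quantify positivity and nonconvexity. Every model with positivity, nonconvex edges, and floors bounded below uniformly in $y$ satisfies the assumption for suitable constants.

\begin{theorem}[Finite-sample recovery]
\label{thm:sample}
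With probability at least $1-\delta$, both statements hold.
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:sample}(a) alone, and for any $n$, every flagged $(j,S,i)$ has a descendant of $j$ in $S\cup\{i\}$.
\item[(ii)] Under Assumption~\ref{ass:sample}, if $n\ge2e^{2\tau}n_0/\beta$, then \FLOOR{} returns $G$.
\end{itemize}
\end{theorem}

\paragraph{The cost of bias.}
For exponential tails, such as those of NB mechanisms, the sample size is polynomial in $e^\tau$. Fix $\tau\ge5$, $\gamma\in(0,1]$, and $B\ge2$. Let $\mathcal M$ consist of the models satisfying Assumption~\ref{ass:sample}(a)--(c) in which every node $i$ with parents has
\[
|\log\bar p_i(y\mid z)-y\eta_i(z)|\le\tau+\gamma y/8,\qquad\eta_i(z)\ge-B
\]
for all $y$ and all $z\in\{0,\dots,\ell\}^{\pa_G(i)}$, and every edge $j\to i$ has $\D_j^2\eta_i(z)\le-\gamma$ for some $z$ with $z$ and $z+2e_j$ in this box.

\begin{proposition}[Dependence on the bias]
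\label{prop:rate}
Over $\mathcal M$, \FLOOR{} with a suitable $L$ returns $G$ with probability at least $1-\delta$ from $e^{O(B\tau/\gamma)}k\log(d/\delta)$ observations. Even for $d=2$, $k=1$, and $\ell=2$, an estimator that is correct with probability at least $3/4$ throughout $\mathcal M$ needs $n\ge e^{\tau/\gamma}/4$.
\end{proposition}

\paragraph{Computational complexity.}
For fixed $k$, the tables and flags take $O(nd^{2k+1})$ operations with hashing. Ordering and parent selection take a further $O(d^{2k+2})$.

\section{Conclusion}

For unbounded counts, the curvature asymmetry between cause and effect survives the loss of the GLM form, of causal sufficiency, and of random sampling. A curvature floor determines exactly which ancestral relations can be learned, and positivity with nonconvexity identifies the DAG. The evidence lies in large counts, so strong bias combined with weak effects requires large samples. Our results are theoretical, and we report no experiments. \FLOOR{} uses empirical frequencies, so its guarantee does not cover the diffusion estimator of \citet{song2026}. Recovery of the nonreduced edges in the setting of Theorem~\ref{thm:gaussian} remains open.

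\appendix

\section{Proofs for Section~\ref{sec:model}}

\subsection{Verification of Table~\ref{tab:examples}}
\label{app:examples}

A GLM mechanism has own curvature $\Delta^2\log b(y)$. For the Poisson family this is $\log\frac{y+1}{y+2}\ge-\log2$. The NB curvature exceeds the Poisson curvature by $\log\frac{y+r+1}{y+r}>0$. Zero inflation replaces $p$ by $\omega\mathbf 1\{y=0\}+(1-\omega)p$. This cannot lower the curvature at $y=0$ and leaves it unchanged elsewhere.

Now fix $z$ and assume the compactness condition. The log-partition function $A$ of a family on $\N$ is nondecreasing, so it is bounded on compact subsets of $\{A<\infty\}$. Hence, uniformly in $u$, a GLM mechanism has $\log p(y\mid z,u)=\log b(y)+y\theta(z,u)+O(1)$. By Stirling's formula, an NB mechanism has $\log p(y\mid z,u)=y\theta(z,u)+O(\log(y+2))$, with $\theta=\log\{\lambda/(r+\lambda)\}$. Zero inflation adds $O(1)$. These expansions give positivity. They also give \eqref{eq:tail}, because $y^{-1}\log\int e^{y\theta(z,u)}d\mu(u)\to\esssup_u\theta(z,u)$.

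\subsection{Proof of Proposition~\ref{prop:automatic}}

\begin{proof}
(i) If $t\mapsto\eta_i(z+te_j)$ were convex, it would be at least $\eta_i(z)+t\D_j\eta_i(z)$, contrary to the growth condition. So $\D_j^2\eta_i$ is negative somewhere, and \eqref{eq:tail} gives nonconvexity.

(ii) Let $\rho(y)$ be the likelihood ratio. If the edge is not nonconvex, then $\D_j^2\log\bar p_i(y\mid z+te_j)$ is bounded below in $y$ for each $t\in\N$. Summing twice in $t$ gives constants $c_t>0$ with $\bar p_i(y\mid z+te_j)\ge c_t\,\bar p_i(y\mid z)\rho(y)^t$ for all $y$. Summing over $y$ shows that every moment of $\rho$ is finite.
\end{proof}

\section{Proofs for Section~\ref{sec:ident}}

Let $p_R$ be the marginal mass function of $X_R$ before selection, and let $C\in[\alpha,1]$ be the overall retention probability. Since $Cq_R(x)=p_R(x)\,\E[s(X,U)\mid X_R=x]$,
\begin{equation}
\label{eq:selection}
\alpha p_R\le Cq_R\le p_R,\qquad\text{and hence}\qquad
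|H_{j,R}-\D_j^2\log p_R|\le2\log(1/\alpha).
\end{equation}

\subsection{Two Lemmas}

\begin{lemma}[Mixing]
\label{lem:mix}
Let $g_0,g_1,g_2$ be nonnegative integrable functions with $g_0g_2\ge e^{\kappa}g_1^2$. Then $(\int g_0)(\int g_2)\ge e^\kappa(\int g_1)^2$. Consequently, if $j\in R'\subseteq R$ and $j$ is terminal in $R$, then $j$ is terminal in $R'$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $e^{\kappa/2}\int g_1\le\int\sqrt{g_0g_2}\le(\int g_0)^{1/2}(\int g_2)^{1/2}$. For the second claim, fix $x_{R'}$, take $g_t=q_R(x+te_j)$ and $\kappa=\LCS_{j,R}(x_j)$, and sum over $x_{R\setminus R'}$.
\end{proof}

\begin{lemma}[Observed and interventional tails]
\label{lem:tail}
Assume positivity. Let $S\supseteq\pa_G(i)$ contain neither $i$ nor a descendant of $i$, and put $\epsilon(x)=\inf_u\Pr(X_S=x\mid U=u)$. Then $\epsilon(x)>0$ and, for all $y$,
\[
\alpha\,\epsilon(x)\le\frac{C\,q_{S\cup\{i\}}(x,y)}{\bar p_i(y\mid x_{\pa_G(i)})}\le1 .
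\]
\end{lemma}

\begin{proof}
Extend $x$ to one configuration of all $d$ variables. Its conditional probability is a product of $d$ factors, each bounded below in $u$, so $\epsilon(x)>0$. The local Markov property given $U$ yields
\begin{equation}
\label{eq:markov}
p_{S\cup\{i\}}(x,y)=\int\Pr(X_S=x\mid U=u)\,p_i(y\mid x_{\pa_G(i)},u)\,d\mu(u).
\end{equation}
The first factor lies in $[\epsilon(x),1]$. Now apply \eqref{eq:selection}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
Fix $x\in\N^{R\setminus\{j\}}$, and let $\nu_x$ be the joint law of $(X_{\pa_G(j)},U)$ restricted to the event $X_{R\setminus\{j\}}=x$. Given its parents and $U$, $X_j$ is independent of its nondescendants. Hence
\[
p_R(x,y)=\int p_j(y\mid z,u)\,d\nu_x(z,u).
\]
Lemma~\ref{lem:mix}, with $g_t=p_j(y+t\mid z,u)$, gives $\D_j^2\log p_R(x,y)\ge\kappa_j(y)$. The claim follows from \eqref{eq:selection}.
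\end{proof}

\subsection{Proofs of Theorems~\ref{thm:bivariate} and~\ref{thm:complete}}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(i) Necessity follows from Theorem~\ref{thm:bound}. Conversely, take the complete DAG for the ordering, constant $U$, $s\equiv1$, and mechanisms $q(x_i\mid x_{\Pred(i)})$. This model generates $q$. The own curvature of its $i$th mechanism is $H_{i,R_i}$, so its floor is $\LCS_{i,R_i}$, which is finite.

(ii) Let $G'$ be the DAG of a model generating $q$. Suppose that $\A(i)\setminus\an_{G'}(i)$ is nonempty, and let $j$ be its last member in a causal order of $G'$. Then $j$ has no descendant in that set. It also has none in $\an_{G'}(i)$, since otherwise $j\in\an_{G'}(i)$. By Theorem~\ref{thm:bound}, $j$ is terminal in $\A(i)$. As $j\ne i$, another deletion is possible, a contradiction. Thus $\A(i)\subseteq\an_{G'}(i)$.

For the reverse inclusion, list $\A(i)$ in a causal order of $G'$, followed by the deleted nodes in reverse order of deletion. Every node is terminal in the set formed by itself and its predecessors. This holds by Theorem~\ref{thm:bound} for the first group and by construction for the second. Part (i) supplies a model generating $q$ with this causal order. No node outside $\A(i)$ is an ancestor of $i$ in that model.
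\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bivariate}]
Node $2$ is terminal in $\{2\}$. By Theorem~\ref{thm:complete}(i), a model without the edge $1\to2$ generates $q$ exactly when node $1$ is terminal in $\{1,2\}$. By Lemma~\ref{lem:tail}, the difference $H_{1,\{1,2\}}(x,y)-\D_1^2\log\bar p_2(y\mid x)$ is bounded in $y$ for each $x$. So node $1$ fails to be terminal exactly when the edge is nonconvex.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dag}}

\begin{lemma}
\label{lem:peel}
Consider a floored count model on $G$. If, for every reduced edge $j\to c$, node $j$ is not terminal in $\an_G(c)$, then $\A(i)=\an_G(i)$ for every $i$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:complete} gives $\A(i)\subseteq\an_G(i)$. Suppose that $j$ is the first member of $\an_G(i)$ to be deleted. Then $j\ne i$, and $j$ is terminal in some $R\supseteq\an_G(i)$. Let $c$ be the earliest child of $j$ within $\an_G(i)$ in a causal order. The edge $j\to c$ is reduced, because a longer path would begin with an earlier such child. Since $\an_G(c)\subseteq R$, Lemma~\ref{lem:mix} makes $j$ terminal in $\an_G(c)$, a contradiction.
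\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
(i) Let $j\to c$ be reduced, and put $S=\an_G(c)\setminus\{c\}$. Choose $z$ witnessing nonconvexity, and extend it to $x\in\N^S$. By Lemma~\ref{lem:tail},
\[
H_{j,\an_G(c)}(x,y)=\D_j^2\log\bar p_c(y\mid z)+O(1)
\]
uniformly in $y$. This is unbounded below while $x_j$ stays fixed. Lemma~\ref{lem:peel} applies.

(ii) Apply Lemma~\ref{lem:tail} with $S=\Pred(i)$. For fixed $x$,
\[
\D_j\log q_{R_i}(x,y)=\D_j\log\bar p_i(y\mid x_{\pa_G(i)})+O(1)
\]
uniformly in $y$. The first term on the right vanishes if $j$ is not a parent. If $j$ is a parent, that term is unbounded for some $x$ exactly when the edge is persistent.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dag}}

\begin{proof}
Let a model on $G'$ satisfy positivity and generate $q$. Theorems~\ref{thm:complete}(ii) and~\ref{thm:dag}(i) give $\an_G(i)=\A(i)\subseteq\an_{G'}(i)$. A causal order of $G'$ is therefore also one of $G$; fix such an order. For an edge $j\to i$ of $G$, Theorem~\ref{thm:dag}(ii) gives $\ACS_{j\to i}(x)=\infty$ for some $x$. The same statement, applied to the second model, shows that $j\to i$ is an edge of $G'$. Thus $G\subseteq G'$. If the second model also satisfies the edge conditions, symmetry gives $G=G'$. Finally, \eqref{eq:effect} follows from \eqref{eq:tail} and Lemma~\ref{lem:tail} with $S=\pa_G(i)$.
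\end{proof}

\subsection{Proof of Theorem~\ref{thm:gaussian}}

We use two classical facts. Integrating a log-concave function over some of its coordinates gives a log-concave function \citep{prekopa1973}. If a probability density $e^{-W}$ on $\mathbb R^d$ has $W\in C^2$ and $\nabla^2W\succeq mI$, then every $K$-Lipschitz $C^1$ function has variance at most $K^2/m$ \citep[Theorem~4.1]{brascamp1976}.

\begin{proof}
At log-mean $w$, the mechanism of node $i$ is $k_i(y,w)=b_i(y)e^{yh_i(w)-a_i(w)}$. For a Poisson node, $h_i(w)=w$ and $a_i(w)=e^w$. For an NB node of size $r$, $h_i(w)=w-\log(r+e^w)$ and $a_i(w)=r\log(1+e^w/r)$. In both cases $h_i$ is strictly increasing, concave, and $1$-Lipschitz, and $a_i$ is convex.

\medskip\noindent\textit{Step 1: Moving the parent's effect into the latent density.}
Let $j\to c$ be reduced, $R=\an_G(c)$, and $S=R\setminus\{c\}$. Then $j$ has no child in $S$. Choose $x\in\N^S$ such that $v_t=f_c((x+te_j)_{\pa_G(c)})$ satisfies $v_0-2v_1+v_2=-\gamma<0$. Put
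\[
\Lambda(u)=\prod_{i\in S}k_i\bigl(x_i,f_i(x_{\pa_G(i)})+u_i\bigr),\qquad
g(u)=h_j\bigl(f_j(x_{\pa_G(j)})+u_j\bigr).
\]
Neither function depends on $u_c$. For $t\ge0$ and $v\in\mathbb R$, define
\[
F_y(t,v)=\log\int_{\mathbb R^d}\Lambda(u)\,e^{tg(u)}\,k_c(y,u_c)\,e^{-\Phi(u-ve_c)}\,du .
\]
Translating the $c$th latent coordinate gives
\begin{equation}
\label{eq:shift}
\log p_R(x+te_j,y)=\log\frac{b_j(x_j+t)}{b_j(x_j)}+F_y(t,v_t),\qquad t=0,1,2.
\end{equation}

\medskip\noindent\textit{Step 2: A Hessian bound uniform in $y$.}
We may differentiate twice under the integral, because $\Lambda k_c\le1$, both $g$ and $\nabla\Phi$ grow at most linearly, $\nabla^2\Phi$ is bounded, and $e^{-\Phi}$ has Gaussian decay. The second derivative of $F_y$ in a unit direction $(\zeta_1,\zeta_2)$ is
\[
\Var\bigl\{\zeta_1g(u)+\zeta_2\,\partial_c\Phi(u-ve_c)\bigr\}-\zeta_2^2\,\E\bigl[\partial_c^2\Phi(u-ve_c)\bigr],
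\]
with moments taken under the normalized integrand. The negative logarithm of that integrand has Hessian at least $mI$, and the function inside the variance is $(1+M)$-Lipschitz. The display therefore lies in $[-M,(1+M)^2/m]$. Expand each $F_y(t,v_t)$ to first order at $(0,v_0)$ and take the second difference in \eqref{eq:shift}. The constant term and the term linear in $t$ cancel. Together with \eqref{eq:selection}, this gives, uniformly in $y$,
\begin{equation}
\label{eq:gaussian-curvature}
H_{j,R}(x,y)=-\gamma\,\partial_vF_y(0,v_0)+O(1).
\end{equation}

\medskip\noindent\textit{Step 3: Divergence.}
Define $\Psi$ by $e^{-\Psi(u_c)}=\int\Lambda(u)e^{-\Phi(u)}\,du_{-c}$. The function $\Lambda(u)e^{-\Phi(u)+mu_c^2/2}$ is log-concave, so $\Psi(w)-mw^2/2$ is convex. Hence $\Psi'$ is increasing and tends to $+\infty$. Integrating first over $u_{-c}$ gives
\[
\partial_vF_y(0,v_0)=\E\bigl[\Psi'(W_y-v_0)\bigr],
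\]
where $W_y$ has density proportional to $e^{yh_c(w)-a_c(w)-\Psi(w-v_0)}$. The expectation is absolutely convergent by the bounds in Step 2.

Since $h_c$ is increasing, the laws of $W_y$ have monotone likelihood ratios and are stochastically increasing in $y$. For every $K$, there is a constant $C_K$ with
\[
\Pr(W_y\le K)\le\frac{\Pr(W_y\le K)}{\Pr(W_y\ge K+1)}\le C_K\,e^{-y\{h_c(K+1)-h_c(K)\}}\longrightarrow0 .
\]
Under the quantile coupling, $W_y\uparrow\infty$ almost surely. Monotone convergence gives $\partial_vF_y(0,v_0)\to+\infty$. By \eqref{eq:gaussian-curvature}, $j$ is not terminal in $\an_G(c)$, and Lemma~\ref{lem:peel} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:twosided}}

The choice of a last child below follows \citet{peters2014} and \citet{song2026}. Boundedness takes the place of the exact identities used there.

\begin{proof}
Let models on $G$ and $G'$ in this class generate $q$. Let $R$ be ancestral in both graphs, and let $j$ have no $G$-child in $R$. We show that $j$ has no $G'$-child in $R$. Write $p_i'$ for the mechanisms of the second model. Let $T$ be the set of nodes that appear in some factor $p_i'$, $i\in R$, in which $j$ also appears. In particular, $j\in T$.

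\medskip\noindent\textit{Step 1: $\pa_G(j)\subseteq T$.}
Let $h\in R\setminus T$, and fix all coordinates except $x_j$. In the second model, the unselected marginal on $R$ is $\int\prod_{i\in R}p_i'\,d\mu'$. The factors involving $x_h$ do not involve $x_j$. By positivity, their product at $x$ and at $x+e_h$ lies in $[\epsilon,1]$, for some $\epsilon>0$ independent of $x_j$ and of the hidden variable. The other factors agree at these two points. By \eqref{eq:selection}, $\D_h\log q_R$ is therefore bounded in $x_j$. If $h$ were a $G$-parent of $j$, persistence and Lemma~\ref{lem:tail} would make it unbounded for some value of the fixed coordinates.

\medskip\noindent\textit{Step 2: Bounded curvature in the first model.}
The set $T$ contains all $G$-parents of $j$ and no $G$-descendant of $j$. Fix $y$. By \eqref{eq:near},
\[
p_j(y+t\mid z,u)=p_j(y\mid z,u)\,e^{t\theta_j(z)+O(1)},\qquad t=1,2,
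\]
uniformly in $(z,u)$. Substitute this into \eqref{eq:markov}, with $i=j$ and $S=T\setminus\{j\}$, and use \eqref{eq:selection}. The terms $t\theta_j(z)$ cancel in the second difference, so $H_{j,T}$ is bounded on $\{x_j=y\}$.

\medskip\noindent\textit{Step 3: Unbounded curvature in the second model.}
Suppose that $j$ has a $G'$-child in $R$, and let $c$ be the last one in a causal order of $G'$. Then $T$ contains $c$ and its $G'$-parents, and every other member of $T$ precedes $c$. Nonlinearity of $j\to c$ and Lemma~\ref{lem:tail} make $H_{j,T}$ unbounded in $x_c$ for some fixed value of the other coordinates. This contradicts Step 2.

\medskip
Starting from $R=V$ and repeatedly deleting such a node $j$ produces a common causal order. All edges in both models are persistent, so Theorem~\ref{thm:dag}(ii) gives $G=G'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
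(i) Let $q(x,y)\propto\{x!\,y!\,(1+x)^y(1+y)^x\}^{-1}$. Since $-x\log(1+y)$ is convex in $y$, the mechanism $q(y\mid x)$ has own curvature at least $-\log2$. Its tail parameter is $-\log(1+x)$. Thus $q$ is generated by a nonlinear edge $1\to2$, without hidden variables or selection. By symmetry, it is also generated by a nonlinear edge $2\to1$.

(ii) Define the joint law of $(X_1,U)$ by $\Pr(X_1=x)=2^{-x-1}$ and by letting $U\mid X_1=x$ be exponential with rate $1+x$. Then $p_1(x\mid u)\propto2^{-x}(1+x)e^{-xu}$ is a GLM mechanism, so it has a floor. Let $X_2$ be conditionally Poisson with mean $(1+X_1)U$, and take $s\equiv1$. Given $X_1$, this mean is standard exponential, so $q(x,y)=2^{-x-y-2}$. The density of $U$ lies between $e^{-u}/2$ and $2e^{-u}$. Hence $\bar p_2(y\mid x)$ is within a factor of two of $(1+x)^y/(2+x)^{y+1}$. The tail parameter $\log\frac{1+x}{2+x}$ is strictly concave, so the edge is nonconvex. Exchanging the two nodes gives the same $q$.

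(iii) Let $\sigma(\lambda)$ be the mean of $s$ under the Poisson law with mean $\lambda$. This function is continuous, tends to $s(0)$ as $\lambda\downarrow0$, and tends to zero as $\lambda\to\infty$. We can therefore choose $\lambda(x_1,x_2)>0$ with
\[
\sigma\{\lambda(x_1,x_2)\}=\frac{s(0)}2\Bigl(\frac{1+x_1}{2+x_1}\Bigr)^{x_2}.
\]
Let $X_1,X_2$ be independent Poisson variables, and let $X_3$ be conditionally Poisson with mean $\lambda(X_1,X_2)$. Then $q_{\{1,2\}}\propto p_1p_2\,\sigma(\lambda)$, and $H_{1,\{1,2\}}\to-\infty$ as $x_2\to\infty$. By Lemma~\ref{lem:mix}, node $1$ is not terminal in any set containing nodes $1$ and $2$. So it is never deleted.
\end{proof}

\section{Proofs for Section~\ref{sec:algorithm}}

\subsection{Proof of Theorem~\ref{thm:sample}}

\begin{proof}
\textit{Step 1: Cell counts.}
The algorithm inspects at most $\{d(L+1)\}^{2k+1}$ cells. Let $N$ be a cell count, with mean $\bar N$. If $\bar N\ge n_0/2$, Chernoff's bounds give
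\[
\Pr\{N\notin[\bar N/2,2\bar N]\}\le e^{-\bar N/8}+e^{-\bar N/3}\le2e^{-n_0/16}.
\]
If $\bar N<n_0/2$, they give $\Pr(N\ge n_0)\le e^{-n_0/6}$. By a union bound, none of these events occurs, with probability at least $1-\delta$. In that case $N\ge n_0$ implies $|\log(N/\bar N)|\le\log2$, and $\bar N\ge2n_0$ implies $N\ge n_0$. Every estimated curvature whose three counts are at least $n_0$ has error at most $4\log2<3$.

\medskip\noindent\textit{Step 2: No false flags.}
If $j$ has no descendant in $S\cup\{i\}$, Theorem~\ref{thm:bound} and Assumption~\ref{ass:sample}(a) give $H_{j,S\cup\{i\}}\ge-3\tau$. So $(j,S,i)$ is not flagged. This proves (i).

\medskip\noindent\textit{Step 3: Sets containing the parents.}
Let $S\supseteq\pa_G(i)$ have at most $2k$ members and contain neither $i$ nor a descendant of $i$. For $x\in\{0,\dots,\ell\}^S$, the ratio in Lemma~\ref{lem:tail} lies in $[e^{-2\tau},1]$. At every inspected point, therefore,
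\[
\bigl|H_{j,S\cup\{i\}}(x,y)-\D_j^2\log\bar p_i(y\mid x_{\pa_G(i)})\bigr|\le4\tau .
\]
If $j\in S$ is not a parent, the curvature is at least $-4\tau$, and $(j,S,i)$ is not flagged. If $j$ is a parent, take $(z,y)$ from Assumption~\ref{ass:sample}(d) and extend $z$ by zeros. The three cells have probability at least $e^{-2\tau}\beta$, so their counts are at least $n_0$. The curvature is at most $-4\tau-6$, and $(j,S,i)$ is flagged.

\medskip\noindent\textit{Step 4: Recovery.}
Let $R$ be ancestral. By Step 2, a node with no child in $R$ has no flag within $R$. By Step 3, a node $j$ with a child $i\in R$ has the flag $(j,\pa_G(i),i)$. Each deletion thus preserves ancestrality, and the algorithm returns a causal order. For a parent $j$ of $i$ and any $W$, the choice $S=W\cup\pa_G(i)$ gives a flag. For a nonparent $j$, no $S\subseteq\Pred(i)$ containing $W=\pa_G(i)$ gives a flag. The output is $G$.
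\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

\begin{proof}
For the upper bound, take $y=\lceil36\tau/\gamma\rceil$ and $L=\max(\ell,y)$. At the point $z$ supplied for an edge,
\[
\D_j^2\log\bar p_i(y\mid z)\le-\gamma y+4(\tau+\gamma y/8)\le-14\tau\le-8\tau-6 .
\]
Assumption~\ref{ass:sample}(d) therefore holds with $\beta=e^{-(B+1)y-\tau}$. Assumption~\ref{ass:sample}(c) implies $\ell\le e^\tau$. The bound now follows from Theorem~\ref{thm:sample}.

For the lower bound, take constant $U$ and
\[
p(x,y)\propto e^{-x-y-\gamma y\mathbf 1\{x=0\}},\qquad
s(x,y)=e^{-\tau+\min(\gamma y,\tau)\mathbf 1\{x=0\}}.
\]
Regard this as a model on $1\to2$. The child is geometric with $\eta(x)=-1-\gamma\mathbf 1\{x=0\}$. Thus $\D_1^2\eta(0)=-\gamma$, $\eta\ge-2$, and $|\log\bar p_2(y\mid x)-y\eta(x)|\le1$. Both floors are at least $-1$, and $p\ge e^{-5}$ on $\{0,1,2\}^2$. The model belongs to $\mathcal M$, as does its transpose on $2\to1$.

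The observed law is proportional to $e^{-x-y-(\gamma y-\tau)_+\mathbf 1\{x=0\}}$, with normalizing sum at least one. It differs from its transpose only at $(0,y)$ and $(y,0)$ with $y>\tau/\gamma$. Their total variation distance is at most $\sum_{y>\tau/\gamma}e^{-y}\le2e^{-\tau/\gamma}$. An estimator that is correct with probability at least $3/4$ under both models requires the $n$-sample laws to be at distance at least $1/2$. Hence $2ne^{-\tau/\gamma}\ge1/2$.
\end{proof}

\end{document}
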